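# Tight Rates and Batch Sizes for Convex SGD with Adaptive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic gradient descent (SGD) tunes the policy of a Markov system, each update disturbs the data used by later updates. For convex objectives and Wasserstein-contractive dynamics, Che, Dong and Tong bound the error after $T$ samples by $O((\log T)^4/\sqrt T)$. They ask for tight bounds and for a way to choose the batch size. We give matching upper and lower bounds, with explicit dependence on the contraction time $\tau$. For their step sizes, the worst-case error has order $\tau^4(\log T)^3/\sqrt T$, so three of the four logarithms are real. For the best nonincreasing step sizes, it has order $\tau(\log T)^{1/4}/\sqrt T$, so fully adaptive SGD cannot attain the iid rate. We also determine the error for every batch size up to $\sqrt{\tau T}$. Plain minibatching attains the optimal rate $\sqrt{\tau/T}$ exactly when the batch size is at least of order $\tau^3+\tau^2(\log T)^{3/2}$. If samples may be reweighted or discarded, the threshold is of order $\tau\log T$. The new lower bounds all come from one example with a two-dimensional policy.

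## 1. Introduction

Let $P_\theta$ be the transition kernel of a system operated under policy $\theta$, and let $\mu_\theta$ be its invariant law. We study the problem

$$\min_{\theta\in\Theta}\ \ell(\theta)=\mathbb E_{\mu_\theta}[\mathcal L(\theta,z)]$$

for smooth convex $\ell$. The learner observes one trajectory of the system and has an estimator $g$ with $\mathbb E_{\mu_\theta}[g(\theta,z)]=\nabla\ell(\theta)$. Changing the policy takes the system out of steady state and biases this estimator. The learner must therefore decide how long to hold each policy.

One approach, used for queues by Chen, Liu and Hong (2023), is to let the holding period grow logarithmically and to discard its first part. Che, Dong and Tong (2024), henceforth CDT, argue that one sample per update suffices, up to logarithmic factors. A distinctive feature of their framework is that the kernels only need to contract in a Wasserstein distance. In their conclusion they suggest that their logarithmic factors are not tight, and they ask for a theory of the optimal batch size.

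It is natural to expect that all these logarithms come from the proof, and that batching only changes the constant. We show that neither is true. Two mechanisms are responsible.

The first is *memory*. A Wasserstein-contractive chain may shrink an old shock without erasing it. A shock that is $\tau\log T$ periods old can still be comparable in size to an SGD step, and the kernel can correlate it with the current policy. The policy performs a random walk over those periods, so the resulting bias carries a factor $\sqrt{\log T}$.

The second is *lag*. Suppose customers compare the current price with an exponentially smoothed reference price and react to the gap in either direction. A constant price produces no reaction, but every update produces one. Longer batches make updates rarer but also larger, so this bias decays only as the inverse square root of the batch size.

We construct a system with both features and prove that, together with ordinary sampling noise, they determine the worst-case error. Section 2 states the results. Section 3 presents the system, and Section 4 concludes. The appendices contain the proofs.

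### Literature Review

The closest work is Theorem 2 of CDT, whose statements and numbering we take from the arXiv version. Our results differ from other related work in three ways.

First, existing analyses that reach the iid rate with bounded batches impose different regularity conditions. Atchadé, Fort and Moulines (2017, Theorem 4) obtain $O(T^{-1/2})$ on a bounded domain when the kernels are ergodic and Lipschitz in a weighted total variation norm. Karimi et al. (2019) and Paul and Bhatnagar (2026) assume Lipschitz properties of the solution of a Poisson equation. CDT avoid such assumptions. We show that their class has a strictly slower worst-case rate.

Second, the lower bounds on mixing that we know of concern a chain that the policy does not influence (Duchi et al. 2012, Even 2023, Sarkar et al. 2026). In the convex case the benchmark is $\sqrt{\tau/T}$. For adaptive chains, Li, Luo and Zhang (2026) prove sharp exit-probability exponents under quasi-strong monotonicity. These results do not determine the cost of frequent updates.

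Third, in linear or smooth models, Markovian noise is known to cause a bias proportional to the step size (Huo et al. 2023, Allmeier and Gast 2024). Our bias is larger by an unbounded factor. Logarithmic losses of regularity are familiar from the perturbation theory of transfer operators (Keller and Liverani 1999), which suggested looking for one here.

Our upper bounds use two existing tools. One is the comparison with a frozen kernel (Rudolf and Schweizer 2018, CDT), in the form that Li et al. (2026) call backward kernel replacement. The other is the one-step inequality for smooth stochastic optimization (Lan 2012).

### Notations

We write $\Lambda=\log T$, $W$ for the 1-Wasserstein distance, and $\Pi$ for Euclidean projection. For a random vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. They depend only on the constant $L$ below and, in Theorem 1, on $\eta_0$. The relation $A\asymp A'$ means $cA'\le A\le CA'$.

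## 2. Main Results

Fix $L\ge4$. Throughout, $\tau\ge8$, $\rho=1-1/\tau$, and $T\ge\tau^8$.

An instance consists of a closed convex set $\Theta\subseteq\mathbb R^m$, kernels $P_\theta$ on a Polish space $(\Omega,d)$, a convex objective $\ell$ with a minimizer $\theta^*$, and an estimator $g$ with $\mathbb E_{\mu_\theta}[g(\theta,z)]=\nabla\ell(\theta)$. It also specifies $\theta_0$ and the law of $z_0$. Let $\mathcal C(\tau)$ be the class of instances satisfying the following assumptions.

**Assumption 1.** For all $\theta,z,z'$ and $t\ge0$, $\;W(\delta_zP_\theta^t,\delta_{z'}P_\theta^t)\le L\rho^t d(z,z')$.

**Assumption 2.** For all $\theta,\theta',z,z'$,

$$\|\nabla\ell(\theta)-\nabla\ell(\theta')\|\le L\|\theta-\theta'\|,\qquad W(\delta_zP_\theta,\delta_zP_{\theta'})\le L\|\theta-\theta'\|,$$

$$\|g(\theta,z)-g(\theta',z')\|\le L\|\theta-\theta'\|+L\,d(z,z').$$

**Assumption 3.** The diameter of $\Omega$, the supremum of $\|g\|$, and $\|\theta_0-\theta^*\|$ are at most $L$.

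These imply Assumptions 1–5 of CDT with Lyapunov function $V\equiv1$ and mixing time $O(\tau)$. Our lower bounds therefore apply to their class. We add Lipschitz continuity of $g$ in $\theta$, which they do not require. Appendix C shows that some condition of this kind is needed for any upper bound.

Given a batch size $B$, let $K=\lfloor T/B\rfloor$ and $I_k=\{kB+1,\dots,(k+1)B\}$. For $0\le k<K$, the algorithm draws $z_t\sim P_{\theta_k}(\cdot\mid z_{t-1})$ for $t\in I_k$ and sets

$$\theta_{k+1}=\Pi_\Theta\Big(\theta_k-\gamma_k\sum_{j=1}^B a_j\,g(\theta_k,z_{kB+j})\Big).\tag{1}$$

The step sizes $\gamma_0\ge\gamma_1\ge\dots\ge0$ are deterministic, and $(a_j)$ is a fixed probability vector. *Plain minibatching* means $a_j=1/B$. The output $\hat\theta$ is a deterministic convex combination of $\theta_0,\dots,\theta_K$, and its error is $\mathbb E\ell(\hat\theta)-\ell(\theta^*)$.

**The step sizes of CDT.** We begin with the algorithm in Case 1 of their Theorem 2.

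**Theorem 1.** *Let $B=1$, $\gamma_k=\eta_0/\sqrt{k+1}$ with $\eta_0>0$ fixed, and $\bar\theta_T=\sum_{k<T}\gamma_k\theta_k/\sum_{k<T}\gamma_k$. Then*

$$\sup_{\mathcal C(\tau)}\ \big(\mathbb E\ell(\bar\theta_T)-\ell(\theta^*)\big)\ \asymp\ \frac{\tau^4(\log T)^3}{\sqrt T}.$$

CDT state the bound $O(\tau^2(\log T)^4/\sqrt T)$, and the constants in their proof also involve $(1-\rho)^{-1}$. Theorem 1 shows that this hidden dependence is necessary, and that at most one logarithm can be removed. With iid data, the same algorithm has error $O(\log T/\sqrt T)$.

**Optimal step sizes and batch sizes.** Let $\mathcal E(T,\tau,B)$ be the worst-case error of plain minibatching over $\mathcal C(\tau)$, minimized over step sizes and output weights. Both may depend on $T$, $\tau$ and $B$. Define

$$\sigma^2=\tau+\sigma_{\rm mem}^2+\sigma_{\rm lag}^2,\qquad
\sigma_{\rm mem}^2=\tau^2\sqrt\Lambda\,\min\Big\{1,\frac{\tau\Lambda}{B}\Big\},\qquad
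\sigma_{\rm lag}^2=\tau^2\min\Big\{1,\sqrt{\frac\tau B}\Big\}.$$

**Theorem 2.** *For $1\le B\le\sqrt{\tau T}$,*

$$\mathcal E(T,\tau,B)\asymp\frac{\sigma}{\sqrt T}.$$

*The upper bound is attained by $\gamma_k=B/(2L\sigma\sqrt T)$ and the uniform average of $\theta_1,\dots,\theta_K$.*

When $\tau\ge\Lambda^{3/2}$, there are four regimes.

| Batch size | Order of $\sigma^2$ |
|---|---|
| $1\le B\le\tau\Lambda$ | $\tau^2\Lambda^{1/2}$ |
| $\tau\Lambda\le B\le\tau\Lambda^3$ | $\tau^3\Lambda^{3/2}/B$ |
| $\tau\Lambda^3\le B\le\tau^3$ | $\tau^{5/2}/B^{1/2}$ |
| $\tau^3\le B\le\sqrt{\tau T}$ | $\tau$ |

In general, the error has order $\sqrt{\tau/T}$ exactly when $B$ is at least of order $\tau^3+\tau^2\Lambda^{3/2}$. A batch lasting one mixing time does not improve the order over $B=1$. Even for fixed $\tau$, no bounded batch size gives the rate $T^{-1/2}$.

**Reweighting and burn-in.** Let $\mathcal E^{\rm w}(T,\tau,B)$ be defined in the same way, but also minimized over $(a_j)$. This allows any burn-in, including keeping only the last sample of each batch.

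**Theorem 3.**

1. *If $B\le\tau\Lambda/600$, then $\mathcal E^{\rm w}(T,\tau,B)\asymp\tau\Lambda^{1/4}/\sqrt T$.*
2. *If $\tau\Lambda\le B\le\sqrt{\tau T}$, then $\mathcal E^{\rm w}(T,\tau,B)\asymp\sqrt{\tau/T}$. This is attained by discarding the first half of each batch.*

Part 2 is the usual burn-in argument. Part 1 shows that, within the family (1), a logarithmic holding period is also necessary.

For comparison, we record two standard benchmarks in our setting (see Duchi et al. 2012).

**Proposition 1.**

1. *Every algorithm of the form (1) has worst-case error at least $\frac16\sqrt{\tau/T}$.*
2. *On the instances where neither $P_\theta$ nor $g(\theta,z)-\nabla\ell(\theta)$ depends on $\theta$, plain minibatching attains $O(\sqrt{\tau/T})$ for every $B\le\sqrt{\tau T}$.*

In the example below, $g-\nabla\ell$ does not depend on $\theta$. The excess error in Theorems 2 and 3 is therefore caused by the effect of the policy on the data.

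## 3. A System with Memory and Lag

For $T$ below any fixed constant, all our lower bounds follow from Proposition 1. In this section and in Appendix A.1–A.2, we therefore assume that $T$ exceeds a sufficiently large constant.

Let $n$ be the largest odd integer with $2^n\le T^{1/50}$, and set

$$\nu=\tau/4,\qquad\lambda=1-1/\nu,\qquad r=T^{-3/10},\qquad N=\lfloor n\nu/4\rfloor .$$

Then $n\asymp\Lambda$ and $\tau\Lambda/600\le N\le\tau\Lambda$.

The policy is $\theta=(x,y)\in\Theta=[-r,r]\times\mathbb R$. The state is

$$z=(s,w,v)\in\{-1,1\}^n\times[-r,r]\times[-1,1].$$

The register $s=(s^1,\dots,s^n)$ holds the last $n$ shocks. In each period, independently with probability $1/\nu$, a *refresh* replaces it by $(\chi,s^1,\dots,s^{n-1})$, where $\chi$ is a new uniform sign. The other coordinates move to

$$w'=\lambda w+(1-\lambda)x,\qquad v'=\lambda v+x\operatorname{maj}(s)+|x-w|,\tag{2}$$

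where $\operatorname{maj}(s)$ is the sign of $\sum_is^i$. Thus $w$ is a reference level, as in reference-price models (Popescu and Wu 2007), and $v$ accumulates a memory term and a lag term.

For $\epsilon\in(0,1]$, let

$$\psi(y)=\sqrt{1+(y-2)^2},\qquad \mathcal L(\theta,z)=\epsilon\psi(y)-xs^1+yv,\qquad g=\nabla_\theta\mathcal L=\big(-s^1,\ \epsilon\psi'(y)+v\big).$$

Start from $\theta_0=(0,0)$, $w_0=0$, $v_0=1$, and a uniform $s_0$.

**Lemma 1.** *This instance belongs to $\mathcal C(\tau)$, and $\ell(\theta)=\epsilon\psi(y)$.*

Under a fixed policy, $v$ has steady-state mean zero. Under SGD, the noise $s^1$ moves $x$, and this motion makes $v$ positive on average. Define the bias in batch $k$ by

$$b_k=\sum_{j=1}^Ba_j\,\mathbb Ev_{kB+j}.$$

It does not depend on $\epsilon$. Since $\psi'\ge-1$,

$$\mathbb Ey_k\le\sum_{i<k}\gamma_i(\epsilon-b_i).\tag{3}$$

The minimizer has $y=2$. Small steps do not reach it, and the next proposition shows that large steps create a bias that pushes $y$ away from it.

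**Proposition 2.** *All $b_i$ are nonnegative. Moreover, there is a constant $c_0>0$ such that the following holds whenever $1\le k\le K$ and $0<\underline\gamma\le\gamma_{k-1}$.*

1. *Suppose either that $B\le N$, or that $B\le\tau\Lambda^3$ and $a_j=1/B$. If $\lceil N/B\rceil\,\underline\gamma\le T^{-7/20}$, then*
$$\frac1k\sum_{i<k}b_i\ge c_0\,\sigma_{\rm mem}^2\,\underline\gamma/B.$$
2. *Suppose that $B>N$ and $a_j=1/B$. If $\underline\gamma\sqrt{\nu/B}\le r$, then*
$$\frac1k\sum_{i<k}b_i\ge c_0\,\sigma_{\rm lag}^2\,\underline\gamma/B.$$

To see where these orders come from, let $\eta=\gamma/B$ be the step size per sample. Each remembered shock has moved $x$ by about $\eta\tau$ and has correlation about $n^{-1/2}$ with the majority. This makes $\mathbb E[x\operatorname{maj}(s)]$ about $\eta\tau\sqrt n$, which (2) multiplies by $\tau$. The effect lasts for about $N$ periods of each batch. For the lag term, an update has size about $\eta\sqrt{\tau B}$. The gap $|x-w|$ persists for about $\tau$ of the $B$ periods, and (2) again multiplies it by $\tau$.

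## 4. Conclusion

Under Wasserstein contraction, frequent policy updates have a real cost for convex SGD. We have determined that cost as a function of the horizon, the contraction time and the batch size.

Several limitations remain. First, our upper bounds assume a bounded state space, whereas CDT allow Lyapunov weights. Second, our lower bounds are worst-case statements. The example depends on $T$, uses a feasible set that is unbounded in one direction, and has very small constants. It does not show that the queueing or inventory models of CDT suffer these losses. Third, we have not optimized the condition $T\ge\tau^8$, and we do not treat data-dependent step sizes.

## Appendix A. Proofs of the Lower Bounds

### A.1. Proofs of Lemma 1 and Proposition 2

Since $\nu\ge2$,

$$\lambda^t\ge4^{-t/\nu}\quad(t\ge0),\qquad \sum_{l=0}^{t-1}\lambda^l\ge\frac\nu2\quad(t\ge\nu).\tag{4}$$

Taking $T$ large makes $N/\nu$ exceed any given constant. Terms $o(1)$ in exponents absorb constants and powers of $\Lambda$, uniformly in $\tau$ and $B$.

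**Proof of Lemma 1.** We have $r2^n\le1/(8\nu)$. In particular, $|v'|\le\lambda+3r\le1$, so the state space is preserved.

Let $d_0(s,\tilde s)=2^{-i}$, where $i$ is the first index at which the registers differ, and let $d_0(s,s)=0$. Define

$$d(z,\tilde z)=d_0(s,\tilde s)+2\nu|w-\tilde w|+|v-\tilde v|.$$

The diameter is at most 3. Couple two copies using the same refreshes and new signs. A refresh at least halves $d_0$, and $|\operatorname{maj}(s)-\operatorname{maj}(\tilde s)|\le2^{n+1}d_0$. The expected distance after one step is therefore at most

$$\Big(1-\frac1{2\nu}+r2^{n+1}\Big)d_0+(2\nu-1)|w-\tilde w|+\lambda|v-\tilde v|\le\Big(1-\frac1{4\nu}\Big)d=\rho d.$$

Changing $x$ by $\delta$ changes the next state by at most $2\nu(1-\lambda)|\delta|+2|\delta|=4|\delta|$.

Under $\mu_\theta$, the register is uniform and $w=x$, so (2) gives $\mathbb Ev=0$. Hence $\ell=\epsilon\psi$ and $g$ is unbiased in steady state. Finally, $|\psi'|\le1$, $0\le\psi''\le1$, $|s^1-\tilde s^1|\le4d_0$, and $(0,2)$ is a minimizer. These facts give the remaining bounds. ∎

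We now prepare the proof of Proposition 2. Write $\xi_t=s_t^1$ and $\bar\xi_k=\sum_ja_j\xi_{kB+j}$, and let $\Pi$ project onto $[-r,r]$. Then

$$x_{k+1}=\Pi(x_k+\gamma_k\bar\xi_k)=x_k+\gamma_k\bar\xi_k-p_k,$$

which defines the overshoot $p_k$. For $|x|\le r$ and $\delta\ge0$,

$$\Pi(x+\delta)-\Pi(x-\delta)\ge\min\{\delta,2r\}.\tag{5}$$

Given the refresh times, the initial entries of the register and the new signs are independent uniform signs. Both $x_k$ and $\operatorname{maj}(s_t)$ are nondecreasing functions of them, and the latter has mean zero. The inequality of Harris (1960) states that nondecreasing functions of independent signs have nonnegative covariance. Thus

$$\mathbb E[x_k\operatorname{maj}(s_t)\mid\text{refresh times}]\ge0\qquad\text{for all }k,t.\tag{6}$$

For $u\in I_k$, let $f_u=\mathbb E[x_k\operatorname{maj}(s_{u-1})+|x_k-w_{u-1}|]\ge0$. By (2),

$$\mathbb Ev_t=\lambda^t+\sum_{u=1}^t\lambda^{t-u}f_u.\tag{7}$$

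This proves that $b_k\ge0$.

Define

$$h=\lceil N/B\rceil,\qquad \phi_k=\min\big\{\mathbb E[x_k\operatorname{maj}(s_t)]:kB\le t<kB+\min\{B,N\}\big\}\ge0.$$

For a uniform register, the correlation of any entry with the majority is

$$\alpha_n=2^{-(n-1)}\binom{n-1}{(n-1)/2}\ge\frac1{\sqrt{2n}}.$$

The next two lemmas treat steps that are small enough for the projection to matter little.

**Lemma 2.** *Suppose that $B\le N$ or $a_j=1/B$. For $k\ge h$,*

$$\phi_k\ge\frac{\alpha_nN}{4B}\gamma_{k-1}-\sum_{i=k-h}^{k-1}\mathbb E|p_i|.$$

*Proof.* For $u\le t$, the sign $\xi_u$ is still in $s_t$ exactly when there are fewer than $n$ refreshes in $(u,t]$. So $\mathbb E[\xi_u\operatorname{maj}(s_t)]$ equals $\alpha_n$ times the probability of that event. If $t-u\le3N$, the mean number of refreshes is at most $3n/4$. By Markov's inequality, the event then has probability at least $1/4$.

Expand $x_k=x_{k-h}+\sum_{i=k-h}^{k-1}(\gamma_i\bar\xi_i-p_i)$. The first term contributes a nonnegative amount by (6). If $B\le N$, then $hB\le2N$, so every time $u$ in these $h$ batches satisfies $t-u\le3N$. Their weights $a_j$ sum to $h\ge N/B$. If $B>N$, keep only the last $N$ times of batch $k-1$, whose weights sum to $N/B$. ∎

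**Lemma 3.** *If $\gamma_{k_1}\le\bar\gamma$ and $4h\bar\gamma\le r$, then*

$$\sum_{i=k_1}^{k_1+M-1}\mathbb E|p_i|\le r+\frac{3h\bar\gamma^2}{r}M.$$

*Proof.* A nonzero $p_i$ has the sign of $x_{i+1}$, and in that case $|x_{i+1}|=r$. Therefore

$$2r|p_i|\le x_i^2-x_{i+1}^2+2\gamma_ix_i\bar\xi_i+\gamma_i^2.$$

Let $\kappa_i=|\mathbb E[x_i\xi_{iB}]|$. The conditional mean of $\xi_{t+j}$ given the history at time $t$ is $\lambda^j\xi_t$. Hence $|\mathbb E[x_i\bar\xi_i]|\le\kappa_i$ and $\kappa_{i+1}\le\lambda^B\kappa_i+\gamma_i$. Also,

$$\frac1{1-\lambda^B}\le\frac h{1-\lambda^{hB}}\le2h.$$

The sum of $\kappa_i$ over the $M$ indices is thus at most $2hr+2h\bar\gamma M$. Summing the first display gives

$$2r\sum_i\mathbb E|p_i|\le r^2+4h\bar\gamma r+5h\bar\gamma^2M.\qquad∎$$

The next two lemmas remain useful for arbitrarily large steps.

**Lemma 4.** *If $B\le N$ and $k\ge h$, then $\phi_k\ge\frac38\alpha_n2^{-n}\min\{h\gamma_{k-1},2r\}$.*

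*Proof.* Fix $t\in[kB,(k+1)B)$. Consider the event that there is no refresh in $((k-h)B,kB]$ and there are fewer than $n$ in $(kB,t]$. By (4) and Markov's inequality, it has probability at least $\frac34\lambda^{2N}\ge\frac342^{-n}$.

Condition on refresh times in this event. A single sign $\chi$ drives all $h$ batches and is still in $s_t$. Let $X^\pm$ and $Y^\pm$ be the values of $x_k$ and $\operatorname{maj}(s_t)$ when $\chi=\pm1$. Monotonicity and (5) give $X^+-X^-\ge\min\{h\gamma_{k-1},2r\}$. The difference $Y^+-Y^-$ is nonnegative and has mean $2\alpha_n$. The conditional mean of $x_k\operatorname{maj}(s_t)$ equals

$$\tfrac14\mathbb E[(X^++X^-)(Y^++Y^-)]+\tfrac14\mathbb E[(X^+-X^-)(Y^+-Y^-)].$$

The first term is nonnegative by Harris's inequality. The second is at least $\frac12\alpha_n\min\{h\gamma_{k-1},2r\}$. Outside the event, use (6). ∎

**Lemma 5.** *If $B>N$, $a_j=1/B$ and $k\ge1$, then*

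$$\mathbb E|x_k-w_{kB}|\ge c\min\{\gamma_{k-1}\sqrt{\nu/B},\,r\}.$$

*Proof.* Condition on the history at time $(k-1)B$. This determines both $x_{k-1}$ and $w_{kB}$. Let $S=\sum_{t\in I_{k-1}}\xi_t$.

The products $\xi_t\xi_{t-1}$ are independent signs with mean $\lambda$. For ordered times, the second and fourth mixed moments of $\xi$ are therefore $\lambda^{t_2-t_1}$ and $\lambda^{t_2-t_1+t_4-t_3}$. Summing gives

$$|\mathbb ES|\le\nu,\qquad \nu B/4\le\mathbb ES^2\le2\nu B,\qquad\mathbb ES^4\le24\nu^2B^2.$$

By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{\nu B}/40$. Since $B/\nu$ is large, the positive and negative parts of $S$ each have mean at least $\sqrt{\nu B}/160$. By the Paley–Zygmund inequality, each of the events $\{\pm S\ge\sqrt{\nu B}/320\}$ has probability at least $c$.

By (5), the values of $x_k$ on these two events are separated by at least $\min\{\gamma_{k-1}\sqrt{\nu/B}/320,\,2r\}$. On one of them, $|x_k-w_{kB}|$ is at least half this amount. ∎

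**Proof of Proposition 2.** Suppose first that $B>N$ and $a_j=1/B$. For $u=iB+j\in I_i$, we have $|x_i-w_{u-1}|=\lambda^{j-1}|x_i-w_{iB}|$. In (7), keep only the first $\lfloor N/2\rfloor$ times $u$ of the batch. Then (4) gives

$$b_i\ge\frac{\nu N}{6B}\phi_i+\frac{\nu^2}{4B}\mathbb E|x_i-w_{iB}|,\qquad b_0\ge\frac{\nu}{4B}.\tag{8}$$

The second bound uses the term $\lambda^t$ in (7). Part 2 follows from (8), Lemma 5 and $\nu r\le1$.

For Part 1, set

$$\Phi=\frac{\alpha_nN\underline\gamma}{8B},\qquad\bar\gamma=2^n\underline\gamma,\qquad k_1=\#\{i<K:\gamma_i>\bar\gamma\}.$$

Since $N\le hB\le2\tau\Lambda^3$, we have $T^{-o(1)}h\underline\gamma\le\Phi\le h\underline\gamma$. The hypothesis gives $4^nh\underline\gamma\le T^{-31/100}$. For large $T$, it follows that

$$\Phi\le r,\qquad4h\bar\gamma\le r,\qquad3h^2\bar\gamma^2\le r\Phi.$$

Consider $G$ consecutive indices $i$ that start at $k_1+h$ and do not exceed $k$. Lemma 2 involves $G+h-1$ overshoots, each at most $h$ times. With Lemma 3, we obtain

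$$\sum_i\phi_i\ge2G\Phi-hr-(G+h-1)\Phi=(G-h+1)\Phi-hr.\tag{9}$$

This also holds for $G=0$.

*Case $B\le N$.* Lemma 4 gives $\phi_i\ge\Phi$ for $h\le i\le k_1$. At most $2h$ indices are covered neither by this bound nor by (9). Hence

$$\sum_{i<k-h}\phi_i\ge(k-4h)\Phi-hr.$$

For $u\in I_i$, we have $f_u\ge\phi_i$. Fix $j$ and sum (7) over $t=j,B+j,\dots,(k-1)B+j$. The resulting coefficient of $\phi_i$ is $\sum_{l=0}^{(k-1-i)B+j-1}\lambda^l$, which is at least $\nu/2$ when $i<k-h$. Averaging over $j$ gives

$$\sum_{i<k}b_i\ge\lambda^B+\frac\nu2\big((k-4h)\Phi-hr\big)\ge\frac{k\nu\Phi}{2}+\lambda^B-3N\nu r.$$

Here $\lambda^B\ge2^{-n/2}\ge T^{-1/100}$, while $N\nu r\le T^{-1/20+o(1)}$. The sum is therefore at least $k\nu\Phi/2\ge ck\tau^2\sqrt\Lambda\,\underline\gamma/B$.

*Case $B>N$.* Now $h=1$. Put $b_*=\nu N\Phi/(6B)$, and note that $b_*\le n^2\nu^{5/2}B^{-3/2}\underline\gamma$. For $1\le i\le k_1$, (8) and Lemma 5 give

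$$b_i\ge c\,2^n\nu^{5/2}B^{-3/2}\underline\gamma\ge b_*.$$

For $i=0$ and $i>k_1$, use (8) and (9). Since $Nr\to0$,

$$\sum_{i<k}b_i\ge kb_*+\frac\nu{4B}-\frac{\nu N}{6B}(\Phi+r)\ge kb_*.$$

Finally, $b_*\ge c\tau^3\Lambda^{3/2}\underline\gamma/B^2\ge c\sigma_{\rm mem}^2\underline\gamma/B$. ∎

### A.2. Lower bounds in Theorems 1–3

**Theorem 1.** Here $B=1$. For $T^{0.96}\le k\le T$, we have $N\gamma_{k-1}\le T^{-0.355+o(1)}\le T^{-7/20}$. Proposition 2 with $\underline\gamma=\gamma_{k-1}$ gives

$$A_k:=\sum_{i<k}b_i\ge c\tau^2\sqrt{\Lambda k}.$$

For $k\ge T^{0.98}$, summation by parts yields

$$\sum_{i<k}\gamma_ib_i\ge\sum_{i=1}^{k-1}(\gamma_{i-1}-\gamma_i)A_i\ge c\tau^2\sqrt\Lambda\sum_{T^{0.96}\le i<k}\frac1i\ge c\tau^2\Lambda^{3/2}=:D.$$

These indices $k$ carry at least half the weight of $\bar\theta_T$. Choose $\epsilon=D/(8\eta_0\sqrt T)\le1$. Since $\sum_{i<T}\gamma_i\le2\eta_0\sqrt T$, (3) gives $\mathbb E\bar y_T\le D/4-D/2=-D/4$. By Jensen's inequality, the error is at least

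$$\epsilon\big(\psi(\mathbb E\bar y_T)-1\big)\ge\epsilon D/4\ge c\tau^4\Lambda^3/\sqrt T.\qquad∎$$

**Theorems 2 and 3.** Proposition 1 supplies the term $\tau$ in $\sigma^2$ and the lower bound in Theorem 3(2). Among the other two terms, $\sigma_{\rm mem}^2$ is the larger for $B\le\tau\Lambda^3$, and $\sigma_{\rm lag}^2$ is the larger otherwise. Also, $\sigma_{\rm lag}^2\le\tau$ for $B\ge\tau^3$.

It therefore suffices to prove an error bound $c\sigma_*/\sqrt T$ in two cases:

- $\sigma_*=\sigma_{\rm mem}$, with $B$ and $(a_j)$ as in Proposition 2(1). This includes Theorem 3(1).
- $\sigma_*=\sigma_{\rm lag}$, with $\tau\Lambda^3<B\le\tau^3$ and $a_j=1/B$.

Set $\epsilon=\sigma_*\sqrt{c_0/T}\le1$ and $\underline\gamma=B/(\epsilon T)$. In the first case, $\sigma_*=\tau T^{o(1)}$, so $h\underline\gamma\le T^{-1/2+o(1)}$. In the second, $\sigma_*^2\ge\tau$, so

$$\underline\gamma\sqrt{\nu/B}\le C\sqrt{B/T}\le CT^{-5/16}\le r.$$

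In both cases, Proposition 2 gives $\sum_{i<k}(\epsilon-b_i)\le0$ whenever $\gamma_{k-1}\ge\underline\gamma$.

Split the sum in (3) according to whether $\gamma_i\ge\underline\gamma$. The indices satisfying this form an initial segment, and their contribution is nonpositive by summation by parts. The remaining indices contribute at most $K\underline\gamma\epsilon\le1$, because $b_i\ge0$. Thus $\mathbb Ey_k\le1$ for every $k$, and so $\mathbb E\hat y\le1$. By Jensen's inequality, the error is at least $(\sqrt2-1)\epsilon$. ∎

### A.3. Proof of Proposition 1(1)

Take $\Theta=[-1,1]$, $\Omega=\{-1,1\}$ with its usual distance, $g(\theta,z)=z$, $\theta_0=0$ and $z_0=1$. In each period, with probability $1/\tau$, redraw $z$ with mean $\pm\epsilon$, where $\epsilon=\frac13\sqrt{\tau/T}$. This gives two instances in $\mathcal C(\tau)$, with $\ell_\pm(\theta)=\pm\epsilon\theta$.

The relative entropy between their trajectory laws is at most

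$$\frac T\tau\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac49.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The two errors therefore sum to $\epsilon(2+\mathbb E_+\hat\theta-\mathbb E_-\hat\theta)\ge\epsilon$. ∎

## Appendix B. Proofs of the Upper Bounds

We use plain minibatching unless stated otherwise. Let $\mathbb E_t$ denote expectation given $\mathcal F_t=\sigma(z_0,\dots,z_t)$. Write $\theta_{[t]}=\theta_k$ for $t\in I_k$, and define

$$\bar g=g-\nabla\ell,\qquad\zeta_t=\bar g(\theta_{[t]},z_t),\qquad H=\lceil\tau\Lambda\rceil,\qquad R=\max_{k\le K}\|\theta_k-\theta^*\|_2.$$

Then $\rho^H\le1/T$, and $R$ is finite because the updates are bounded. The main task is to bound

$$\beta_t=\frac{|\mathbb E\langle\zeta_t,\theta^*-\theta_{[t]}\rangle|}{1+R}.$$

**Lemma 6.** *Let $t_0<t$, and let $\vartheta\in\Theta$ be $\mathcal F_{t_0}$-measurable. Then*

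$$\|\mathbb E_{t_0}\bar g(\vartheta,z_t)\|\le C\rho^{t-t_0}+C\sum_{u=t_0+1}^t\rho^{t-u}\,\mathbb E_{t_0}\|\theta_{[u]}-\vartheta\|.\tag{10}$$

*If also $\|\theta_{[t]}-\vartheta\|\le C$, then*

$$\beta_t\le C\rho^{t-t_0}+C\sum_{u=t_0+1}^t\rho^{t-u}\|\theta_{[u]}-\vartheta\|_2.\tag{11}$$

*For any set $J$ of times within one batch,*

$$\mathbb E\Big\|\sum_{t\in J}\zeta_t\Big\|^2\le C\tau|J|.\tag{12}$$

*Proof.* Condition on $\mathcal F_{t_0}$. For a unit vector $e$, let $F_l=P_\vartheta^l\langle e,\bar g(\vartheta,\cdot)\rangle$. This function is $L^2\rho^l$-Lipschitz and has mean zero under $\mu_\vartheta$, so $|F_l|\le L^3\rho^l$. Moreover,

$$\big|\mathbb E_{u-1}F_{t-u}(z_u)-F_{t-u+1}(z_{u-1})\big|=\big|(P_{\theta_{[u]}}-P_\vartheta)F_{t-u}(z_{u-1})\big|\le L^3\rho^{t-u}\|\theta_{[u]}-\vartheta\|.$$

Telescoping over $u$ proves (10).

Replacing $\theta_{[t]}$ by $\vartheta$ in $\langle\bar g(\theta_{[t]},z_t),\theta^*-\theta_{[t]}\rangle$ changes it by at most $2L\|\theta_{[t]}-\vartheta\|(1+\|\theta^*-\vartheta\|)$. Then (11) follows from (10) and the Cauchy–Schwarz inequality.

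For $t<t'$ in $I_k$, (10) with $\vartheta=\theta_k$ gives $|\mathbb E\langle\zeta_t,\zeta_{t'}\rangle|\le C\rho^{t'-t}$. Summing proves (12). ∎

The next lemma freezes the kernel at a prediction of the future iterate. Over $H$ periods the iterate can move by order $\eta H$, but the prediction error is only of order $\eta\sqrt{\tau H}$.

**Lemma 7.** *Let $B\le H$, $h=\lceil H/B\rceil$, $k\ge h$, and $\eta=\gamma_{k-h}/B$. If $\eta H^2\le C$, then*

$$\sum_{t\in I_k}\beta_t\le CB/T+C\gamma_{k-h}\tau^2\sqrt\Lambda.$$

*Proof.* Let $k_0=k-h$. Define the $\mathcal F_{k_0B}$-measurable sequence

$$\tilde\theta_{k_0}=\theta_{k_0},\qquad\tilde\theta_{i+1}=\Pi_\Theta\big(\tilde\theta_i-\gamma_i\nabla\ell(\theta_{k_0})\big).$$

Put $\Delta_i=\theta_i-\tilde\theta_i$ and $\zeta'_t=g(\theta_{[t]},z_t)-\nabla\ell(\theta_{k_0})$. For $k_0\le i<k$, nonexpansiveness of the projection gives

$$\|\Delta_{i+1}\|^2\le\|\Delta_i\|^2-\frac{2\gamma_i}{B}\sum_{t\in I_i}\langle\zeta'_t,\Delta_i\rangle+\eta^2\Big\|\sum_{t\in I_i}\zeta'_t\Big\|^2.$$

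All iterates in this window are within $C\eta H$ of $\theta_{k_0}$. So $\|\zeta'_t-\zeta_t\|\le C\eta H$, and by (12) the last term has mean at most $C\eta^2\tau B$.

For the inner products, expand $\Delta_i=\sum_{l=k_0+1}^i(\Delta_l-\Delta_{l-1})$. The $l$th increment is $\mathcal F_{lB}$-measurable and has norm at most $2L\eta B$. By (10) with $\vartheta=\theta_{k_0}$,

$$\sum_{t=lB+1}^{kB}\|\mathbb E_{lB}\zeta'_t\|\le C\sum_{t=lB+1}^{kB}\big(\rho^{t-lB}+\tau\eta H\big)\le C\tau.$$

Each increment thus contributes at most $C\eta^2\tau B$ in total. Since $hB\le2H$, we obtain $\|\Delta_i\|_2\le C\eta\sqrt{\tau H}$ for $k_0\le i\le k$.

Now apply (11) with $t_0=k_0B$ and $\vartheta=\tilde\theta_k$. For $u\in I_i$,

$$\|\theta_{[u]}-\vartheta\|_2\le C\eta\sqrt{\tau H}+L\eta B(k-i).$$

For $t=kB+j$, the sum over $u$ of $\rho^{t-u}(k-i)$ is at most $\tau\rho^j/(1-\rho^B)$. Its sum over $j$ is at most $\tau^2$. Therefore

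$$\sum_{t\in I_k}\beta_t\le CB/T+C\eta B\big(\tau\sqrt{\tau H}+\tau^2\big).\qquad∎$$

**Upper bound in Theorem 1.** Here $B=1$. We divide the indices into three ranges.

- For $k<\tau^4\Lambda^3$, use $\beta_{k+1}\le2L$.
- For $\tau^4\Lambda^3\le k<H^4$, (11) with $t_0=k-H$ and $\vartheta=\theta_{k-H}$ gives $\beta_{k+1}\le C/T+C\tau H\gamma_k$.
- For $k\ge H^4$, Lemma 7 gives $\beta_{k+1}\le C/T+C\tau^2\sqrt\Lambda\,\gamma_k$.

The sum of $\gamma_k^2$ over the middle range is at most $C\log\Lambda$. Hence $\sum_{k<T}\gamma_k\beta_{k+1}\le CD$, where $D=\tau^2\Lambda^{3/2}$.

By convexity,

$$\|\theta_{k+1}-\theta^*\|^2\le\|\theta_k-\theta^*\|^2-2\gamma_k\big(\ell(\theta_k)-\ell(\theta^*)\big)+2\gamma_k\langle\zeta_{k+1},\theta^*-\theta_k\rangle+L^2\gamma_k^2.$$

Summing gives, for every $k\le T$,

$$\mathbb E\|\theta_k-\theta^*\|^2+2\sum_{i<k}\gamma_i\,\mathbb E[\ell(\theta_i)-\ell(\theta^*)]\le C(1+R)D.$$

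Thus $R\le CD$. By Jensen's inequality, the error is at most $CD^2/\sum_{k<T}\gamma_k\le C\tau^4\Lambda^3/\sqrt T$. ∎

**Upper bounds in Theorem 2 and Theorem 3(1).** Let $\eta=1/(2L\sigma\sqrt T)$ and $\gamma=\eta B$. The conditions $T\ge\tau^8$ and $B\le\sqrt{\tau T}$ imply

$$\gamma\le\frac1{2L},\qquad\eta H^2\le C,\qquad B\le C\eta\tau T.\tag{13}$$

The last bound follows from $\sigma^2B^2\le\tau B^2+\tau^3\Lambda^{3/2}B+\tau^{5/2}B^{3/2}\le C\tau^2T$.

Put $Z_k=\sum_{t\in I_k}\zeta_t$ and $\delta_k=\theta_{k+1}-\theta_k$. For $\vartheta\in\Theta$, the optimality condition of the projection gives

$$2\langle\gamma\nabla\ell(\theta_k)+\eta Z_k,\theta_{k+1}-\vartheta\rangle\le\|\theta_k-\vartheta\|^2-\|\theta_{k+1}-\vartheta\|^2-\|\delta_k\|^2.$$

Convexity and smoothness give

$$\ell(\theta_{k+1})-\ell(\vartheta)\le\langle\nabla\ell(\theta_k),\theta_{k+1}-\vartheta\rangle+\tfrac L2\|\delta_k\|^2.$$

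Combine these with $2\eta\|Z_k\|\|\delta_k\|\le2\eta^2\|Z_k\|^2+\frac12\|\delta_k\|^2$ to obtain

$$\|\theta_{k+1}-\vartheta\|^2+2\gamma\big(\ell(\theta_{k+1})-\ell(\vartheta)\big)\le\|\theta_k-\vartheta\|^2+2\eta\langle Z_k,\vartheta-\theta_k\rangle+2\eta^2\|Z_k\|^2.\tag{14}$$

We claim that

$$\sum_{t\le KB}\beta_t\le C(\tau+\eta\sigma^2T).\tag{15}$$

*Case $B\le H$.* For the first $\lceil H/B\rceil$ batches, use (11) with $t_0=0$ and $\vartheta=\theta_0$. Their total is at most $C\tau+C\tau\eta H^2\le C\tau$. By Lemma 7, the other batches contribute at most $C+C\eta T\tau^2\sqrt\Lambda$. This gives (15).

*Case $B>H$.* Take $\vartheta=\theta_k$ in (14) and sum over $k$. By (12) and (13),

$$\sum_{k<K}\mathbb E\|\delta_k\|^2\le C\gamma+CK\eta^2\tau B\le CK\eta^2\tau B.$$

Hence $\sum_{k<K}\|\delta_k\|_2\le CK\eta\sqrt{\tau B}$.

Write $t=kB+j$. If $k=0$ or $j>H$, use (11) with $t_0=kB$ and $\vartheta=\theta_k$. These terms total at most $C\tau$. Otherwise, take $t_0=kB-H$ and

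$$\vartheta=\Pi_\Theta\Big(\theta_{k-1}-\gamma\nabla\ell(\theta_{k-1})-\eta\sum_{u=(k-1)B+1}^{t_0}\zeta_u\Big).$$

Then $\|\theta_k-\vartheta\|\le\eta\|\sum_{u=t_0+1}^{kB}\zeta_u\|$. This is at most $C$ surely, and at most $C\eta\sqrt{\tau H}$ in $L^2$ by (12). So (11) gives

$$\beta_t\le C/T+C\tau\eta\sqrt{\tau H}+C\tau\rho^j\|\delta_{k-1}\|_2.$$

The sum over $j\le H$ and $k$ is at most

$$C+CK\eta\big((\tau H)^{3/2}+\tau^{5/2}\sqrt B\big)\le C+C\eta\sigma^2T.$$

This proves (15).

Finally, sum (14) with $\vartheta=\theta^*$ and use (12) and (15). For every $k\le K$,

$$\mathbb E\|\theta_k-\theta^*\|^2+2\gamma\sum_{i=1}^k\mathbb E[\ell(\theta_i)-\ell(\theta^*)]\le C(1+R).\tag{16}$$

Thus $R\le C$, and the uniform average has error at most $C/(\gamma K)\le C\sigma/\sqrt T$. Theorem 3(1) follows because $\mathcal E^{\rm w}\le\mathcal E$. ∎

**Upper bound in Theorem 3(2).** Take $\eta=1/(2L\sqrt{\tau T})$ and $\gamma=\eta B$, and let $(a_j)$ be uniform on $j>B/2$. Then (14) holds with $Z_k=B\sum_ja_j\zeta_{kB+j}$. The bounds (10) and (12) do not depend on the weights, and they give

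$$\mathbb E\|Z_k\|^2\le C\tau B,\qquad\|\mathbb E_{kB}Z_k\|\le CB\rho^{B/2}\le CB/\sqrt T.$$

Summing (14) again yields (16). The error is at most $C/(\gamma K)\le C\sqrt{\tau/T}$. ∎

**Proof of Proposition 1(2).** Use plain minibatching with $\eta=1/(2L\sqrt{\tau T})$ and $\gamma=\eta B$. Here $\|\mathbb E_u\zeta_t\|\le C\rho^{t-u}$ for all $u<t$. Expand $\theta^*-\theta_k=\theta^*-\theta_0-\sum_{i<k}\delta_i$. Each $\delta_i$ is $\mathcal F_{(i+1)B}$-measurable and has norm at most $L\eta B$. Therefore

$$\sum_{t\le KB}|\mathbb E\langle\zeta_t,\theta^*-\theta_{[t]}\rangle|\le C\tau+C\eta\tau T.$$

Summing (14) gives (16) and the stated rate. ∎

## Appendix C. The Continuity Condition on the Estimator

The following example explains why Assumption 2 includes a condition on $g$ as a function of $\theta$.

Let $(\xi_t)$ be iid uniform signs, and let $z_t=(\xi_t,\xi_{t-1})$. On $\Theta=[0,1]\times[-1,1]$, take $\ell(x,y)=5x/4+y^2/2$ and

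$$g\big((x,y),(\xi,\xi')\big)=\Big(2-3\cdot\mathbf 1\{(\xi,\xi')=(1,-1)\},\ \ y+\xi'\,\mathbf 1\{x>0\}\Big).$$

This estimator is bounded and unbiased in steady state. The chain is finite and does not depend on $\theta$. So Assumptions 1–5 of CDT hold.

Run (1) with $B=1$, $\gamma_k=1/\sqrt{k+1}$ and $\theta_0=0$. The state $(1,-1)$ never occurs twice in a row, and $2\gamma_{k+1}\ge\gamma_k$. Hence, for $k\ge1$, we have $x_k>0$ exactly when $z_k=(1,-1)$. In that case the second coordinate of $z_{k+1}$ equals 1. The projection of $y$ is never active, so

$$\mathbb Ey_{k+1}=(1-\gamma_k)\mathbb Ey_k-\gamma_k/4\qquad(k\ge1).$$

It follows that $\mathbb Ey_k\to-1/4$, and the error of $\bar\theta_T$ has lower limit at least $1/32$. The convex bound of CDT therefore needs an additional hypothesis, such as the one in Assumption 2.
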